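\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{cite}

\def\p{{\bf p}}
\def\q{{\bf q}}
\def\m{{\bf m}}
\def\bc{{\bf c}}
\def\bi{{\bf i}}
\def\bk{{\bf k}}
\def\calX{{\mathcal X}}
\def\calY{{\mathcal Y}}
\def\calA{{\mathcal A}}
\def\calU{{\mathcal U}}
\def\mR{{\mathbb R}}
\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\mS{{\mathbb S}}
\def\tr{\operatorname{tr}}
\newcommand{\step}[1]{\medskip\noindent\underline{\textbf{\emph{#1}}}\par\nopagebreak\smallskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{What the decoupled end of a fully lifted interpolation determines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

Stojnic's \emph{fully lifted} (fl) interpolation joins a bilinearly indexed Gaussian process to a pair of linearly indexed ones. We ask whether its decoupled end determines its coupled end exactly, in a fixed dimension. For two finite sets of unit vectors it does: the first level of lifting, at a single temperature, determines both sets up to orthogonal maps. We then replace one index set by an arbitrary probability measure on the unit sphere of $\mR^n$, and let the other range over all finite sets, with unrestricted norms. In this setting we characterize the measures that share their decoupled ends on all levels, and we prove that the decoupled ends determine the coupled ends for every measure if and only if $n\leq 5$. In every dimension they do so on an open dense set of measures. The counterexample for $n=6$ consists of the rank one $2\times 3$ matrices and the $2\times 3$ matrices with orthonormal rows, both scaled to unit norm. Their decoupled ends agree for all parameters, yet three homogeneous Gaussian equations always have a solution in the first set and, with positive probability, have none in the second.

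\vspace*{0.25in} \noindent {\bf Index Terms: Random processes; lifting; identifiability; isoparametric hypersurfaces}.

\section{Introduction}
\label{sec:intro}

The comparison principles of Slepian \cite{Slep62} and Gordon \cite{Gordon85} bound a bilinear Gaussian process $y^TGx$, $x\in\calX$, $y\in\calY$, by two linear processes, one on each index set. The fl interpolation of Stojnic \cite{Sto23a} refines these principles with $r$ nested averages, of the kind that appear in the Parisi formula \cite{Guerra03,Tal06}. It gives a function $\psi(t)$, defined for arbitrary finite sets, whose end $\psi(1)$ is \emph{coupled} and whose end $\psi(0)$ is \emph{decoupled}. The motivation given in \cite{Sto23a} is that the decoupled end might characterize the coupled one, perhaps completely. In the large dimensional limit this idea has been very productive. It underlies fl random duality theory \cite{Sto23b}, and limit formulas built from such nested averages have now been proved for non-convex multi-species and vector spin glasses \cite{CIM26,CM26,CHI26}, the Hopfield model \cite{Hop26}, and the Ising perceptron \cite{OAI26}. Those results concern the leading order, for particular families of index sets.

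The interpolation itself involves no limit, and its decoupled end has infinitely many free parameters. One can therefore take the idea literally. \emph{If two index sets have the same decoupled ends, for all parameters and on all levels, must they have the same coupled ends?} We have not found this question in the literature. We answer it as follows.

For two finite sets of unit vectors the answer is yes, and the first level at one temperature is enough (Theorem \ref{thm:finite}). The reason is a fact of independent interest: the moments of a finite sum $\sum_i w_ie^{g^Tv_i}$, with $g$ standard normal, $w_i>0$, and the $v_i$ distinct, determine the weighted points $v_i$ up to an orthogonal map. In the ground state regime the second level is enough.

The applications in \cite{Sto23a} also use infinite sets, so we next replace $\calX$ by any probability measure on the unit sphere of $\mR^n$. We test it against all finite sets $\calY$, whose elements may have different norms, as \cite{Sto23a} permits. Two measures then have the same decoupled ends exactly when their moment polynomials satisfy the same identities under products and the Laplacian (Theorem \ref{thm:class}). We deduce that the answer is yes for all measures when $n\leq 5$, yes for generic measures in every dimension, and no in general when $n\geq 6$ (Theorem \ref{thm:main}). From dimension six on, no relation between the two ends can therefore recover the coupled end for all index sets, however many levels it uses. All these statements are about exact values, and none of them conflicts with the limit formulas above.

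The closest earlier identifiability results concern the law of the maximum or minimum of a Gaussian vector \cite{AG77,BG78}; see also \cite{Abas26}. Our characterization is a continuous analogue of the fact that homomorphism counts from trees determine a graph up to color refinement \cite{Dvorak10}, while counts from all graphs determine it up to isomorphism \cite{Lovasz67}. The algebras that appear in it are the Laplacian algebras of Mendes and Radeschi \cite{MR20}, who related them to equidistant partitions of spheres. Our low dimensional argument uses techniques from the study of metric foliations \cite{GG88,Rad12,AR15}. The two sets of our counterexample are the focal sets of an isoparametric quartic of Cartan \cite{Cartan40}. It is well known in that field that different foliations can share a quotient \cite{FKM81}; what we show is that this is the only way in which lifting can lose information.

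The presentation proceeds by levels. Section \ref{sec:first} treats the first level, Section \ref{sec:second} the second, and Section \ref{sec:rth} all levels together. Section \ref{sec:examples} applies the results to specific index sets.

\section{The two ends of the interpolation -- first level of lifting}
\label{sec:first}

Let $\mS^{n-1}$ be the unit sphere of $\mR^n$, let $\mu$ be a Borel probability measure on $\mS^{n-1}$, and let $\nu$ be a nonzero finite measure with compact support in $\mR^m$. We call $\nu$ a \emph{partner} of $\mu$. A finite set is identified with its uniform measure. Fix $r\geq 1$, $\beta>0$, $s\neq 0$, vectors $\p,\q$ with $1\geq\p_0\geq\dots\geq\p_{r+1}=0$ and $1\geq\q_0\geq\dots\geq\q_{r+1}=0$, and nonzero reals $\m_1,\dots,\m_r$.

Let $G\in\mR^{m\times n}$ have standard normal entries. For $1\leq k\leq r+1$, let $\calU_k=(u^{(4,k)},u^{(2,k)},h^{(k)})\in\mR\times\mR^m\times\mR^n$ have centered normal entries, with variances $\p_{k-1}\q_{k-1}-\p_k\q_k$, $\p_{k-1}-\p_k$, and $\q_{k-1}-\q_k$ in the three blocks. All entries are independent. Write $u^{(4)},u,h$ for the sums of the blocks over $k$, and set
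\begin{align}
D_t(x,y)&=\sqrt t\,\big(y^TGx+\|y\|u^{(4)}\big)+\sqrt{1-t}\,\big(y^Tu+\|y\|h^Tx\big),\nonumber\\
Z&=\int\Big(\int e^{\beta D_t(x,y)}d\nu(y)\Big)^sd\mu(x).\nonumber
\end{align}
The fl interpolating function is defined by
\begin{equation}\label{eq:psi}
f_0=\log Z,\qquad f_k=\frac1{\m_k}\log\mE_{\calU_k}e^{\m_kf_{k-1}},\qquad
\psi(\mu,\nu,\p,\q,\m,\beta,s,t)=\frac{\mE f_r}{\beta|s|\sqrt n}.
\end{equation}
For finite sets this is the function of \cite{Sto23a}, up to the additive constant that comes from normalizing the sums. Throughout, $g$ is a standard normal vector and $L_\mu(h)=\int e^{h^Tx}d\mu(x)$.

Call $(\p,\q,\m)$ \emph{standard} if $\p_0=\q_0=1$ and $1>\m_1>\dots>\m_r>0$. With $s$ and $\beta$ fixed and $t\in\{0,1\}$, we write
\[
\mu\sim_t\mu'
\]
if $\mu$ and $\mu'$ give the same value in (\ref{eq:psi}) for every finitely supported partner in every dimension $m$, every $r$, and all standard parameters. We call $\mu$ and $\mu'$ \emph{congruent} if an orthogonal map takes one to the other. Congruent measures give the same $\psi$ for all $t$. Our question is whether $\mu\sim_0\mu'$ implies $\mu\sim_1\mu'$.

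If $R$ is the norm of the Gaussian variables on which $f_k$ depends, then $|f_k|\leq C(1+R)$, by induction on $k$. Dominated convergence therefore shows that $\psi$ is continuous under weak convergence of $\mu$ and $\nu$, as long as the supports stay bounded. Multiplying $\nu$ by a constant only shifts $\psi$. Hence unweighted finite sets, used as partners, define the same two relations.

We will often use the partners $\nu_w=\delta_0+\sum_{i=1}^Nw_i\delta_{y_i/\beta}$, $w\in[0,1]^N$, for which
\begin{equation}\label{eq:probe}
Z=\int\Big(1+\sum_{i=1}^Nw_ie^{D_t(x,y_i)}\Big)^sd\mu(x).
\end{equation}
Every derivative of $f_0$ in $w$ is bounded by $Ce^{CR}$, and the recursion (\ref{eq:psi}) preserves this property. Taylor coefficients at $w=0$ can thus be computed under all the expectations.

\subsection{What the coupled end determines}

Take $t=1$, $r=1$, and $\p=\q=(1,1,0)$, so that $\psi$ is a multiple of $\mE\log Z$. Put
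\[
\Lambda_k(z_1,\dots,z_k)=\int\exp\Big(\frac12\sum_{i,j=1}^k(z_i^Tz_j)(x_i^Tx_j)\Big)d\mu^{\otimes k}.
\]
For $Z$ as in (\ref{eq:probe}), the coefficient of $w_1\cdots w_N$ in $\mE\log Z$ is
\begin{equation}\label{eq:partitions}
e^{(\sum_i\|y_i\|)^2/2}\sum_{\{B_1,\dots,B_k\}}(-1)^{k-1}(k-1)!\prod_{j=1}^k(s)_{|B_j|}\;\Lambda_k\Big(\sum_{i\in B_1}y_i,\dots,\sum_{i\in B_k}y_i\Big),
\end{equation}
where the sum runs over the partitions of $\{1,\dots,N\}$ and $(s)_j=s(s-1)\cdots(s-j+1)$. This gives the following.

\begin{proposition}\label{prop:coupled}
For any $s\neq0$ and $\beta>0$, one has $\mu\sim_1\mu'$ if and only if $\mu$ and $\mu'$ are congruent.
\end{proposition}
\begin{proof}
Let $\mu\sim_1\mu'$. The term of (\ref{eq:partitions}) with $k=N$ has a nonzero coefficient, so by induction on $N$ the two measures have the same $\Lambda_N$. Now $\Lambda_N$ is the Laplace transform of the Gram matrix of $N$ independent samples, evaluated on the positive semidefinite cone. That cone has nonempty interior, so the Gram matrices have the same law. We can therefore couple infinite samples $(x_i)$ from $\mu$ and $(x_i')$ from $\mu'$ so that their Gram matrices coincide. Fix an outcome for which the empirical measures converge to $\mu$ and $\mu'$. Some orthogonal map takes every $x_i$ to $x_i'$, and hence takes $\mu$ to $\mu'$. (This last step is Gromov's reconstruction argument \cite{Gromov99}.) The converse was noted above.
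\end{proof}

So the decoupled ends determine the coupled ones exactly when they determine the index set itself.

\subsection{Recovering finitely many points from moments}
\label{sec:moments}

Let $v_1,\dots,v_l\in\mR^n$ be distinct, let $w_i>0$, and put $E_i=w_ie^{g^Tv_i}$. We recover the points one at a time from the moments of $\sum_iE_i$.

A \emph{path} is a sequence $\bi=(i_1,\dots,i_j)$ of distinct indices in $\{1,\dots,l\}$. Set $i_0=0$, $v_0=0$, and $w_0=E_0=1$. The steps of the path are $d_a=v_{i_a}-v_{i_{a-1}}$. Let $\Pi_0$ contain only the empty path. For $1\leq j\leq l$, let $\delta_j$ be the largest value of $\|d_j\|$ over all one step extensions of paths in $\Pi_{j-1}$, and let $\Pi_j$ consist of the extensions that attain it. For nonnegative integers $k_1,\dots,k_j,k$, and with $0^0=1$, define
\[
R_j(k_1,\dots,k_j;k)=\sum_{\bi\in\Pi_j}\mE\bigg[\prod_{a=1}^j\Big(\frac{E_{i_a}}{E_{i_{a-1}}}\Big)^{k_a}\Big(\sum_{1\leq i\leq l,\ i\notin\bi}\frac{E_i}{E_{i_j}}\Big)^k\bigg].
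\]
Then $R_0(k)=\mE(\sum_{i=1}^lE_i)^k$. We show that $R_{j-1}$ determines $R_j$ for $1\leq j\leq l$. Fix $\bk=(k_1,\dots,k_{j-1})$. Constants below may depend on $\bk$ and on the weighted points, but not on $k$, $k'$, or $K$.

\step{Expanding $R_{j-1}$}

Fix $\bi\in\Pi_{j-1}$ and put $z_i=v_i-v_{i_{j-1}}$ for $i\notin\bi$, so that $\|z_i\|\leq\delta_j$. The contribution of $\bi$ to $R_{j-1}(\bk;k)$ has the form
\begin{equation}\label{eq:multi}
C\sum_{|\alpha|=k}\binom k\alpha\prod_ic_i^{\alpha_i}\,\exp\Big(\frac12\Big\|\sum_i\alpha_iz_i\Big\|^2\Big),\qquad C,c_i>0.
\end{equation}
In particular $\delta_j^2=\lim_{k\to\infty}2k^{-2}\log R_{j-1}(\bk;k)$. We also have the identity
\begin{equation}\label{eq:deficit}
k^2\delta_j^2-\Big\|\sum_i\alpha_iz_i\Big\|^2=k\sum_i\alpha_i(\delta_j^2-\|z_i\|^2)+\sum_{i<i'}\alpha_i\alpha_{i'}\|z_i-z_{i'}\|^2.
\end{equation}
Let $k>2K$, and let $\alpha_i\geq k/l$ be the largest entry of $\alpha$. The right side of (\ref{eq:deficit}) is at least $cKk$, unless $\|z_i\|=\delta_j$ and $\alpha_i\geq k-K$. In that exceptional case $i$ is unique and extends $\bi$ to a path of $\Pi_j$. Grouping the exceptional terms by $k'=k-\alpha_i$, and summing over $\bi$, gives
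\begin{equation}\label{eq:expansion}
0\leq e^{-k^2\delta_j^2/2}\bigg(R_{j-1}(\bk;k)-\sum_{k'=0}^K\binom k{k'}R_j(\bk,k;k')\bigg)\leq C^ke^{-cKk}.
\end{equation}

\step{Reading off $R_j$}

For each $k'$, evaluating the Gaussian expectations gives a finite sum
\begin{equation}\label{eq:bases}
e^{-k^2\delta_j^2/2}R_j(\bk,k;k')=\sum_{\lambda>0}a_{k',\lambda}\lambda^k,\qquad k\geq0.
\end{equation}
Each $\log\lambda$ is a bounded quantity plus a sum of $k'$ numbers of the form $z_{i_j}^T(z_i-z_{i_j})$, $i\neq i_j$. Since $\|z_i\|\leq\|z_{i_j}\|$, such a number is at most $-\|z_i-z_{i_j}\|^2/2<0$. Hence $\lambda\leq Ce^{-ck'}$, and only finitely many pairs $(k',\lambda)$ have $\lambda$ above a given positive number.

Suppose that two weighted point sets have the same $R_{j-1}$, and so the same $\delta_j$, but different coefficients in (\ref{eq:bases}). Let $\lambda$ be the largest base at which a coefficient differs. Subtracting the two versions of (\ref{eq:expansion}), with $K$ large, gives $P(k)\lambda^k=o(\lambda^k)$, where $P(k)=\sum_{k'}(a_{k',\lambda}-a'_{k',\lambda})\binom k{k'}$ is a nonzero polynomial. This is impossible, so the two sets have the same $R_j$.

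\step{Reading off the points}

The number $l$ is the first $j$ for which $R_j(\,\cdot\,;1)$ vanishes, so it is determined as well. At that stage
\[
R_l(k_1,\dots,k_l;0)=\sum_{\bi\in\Pi_l}\exp\bigg(\sum_{a=1}^lk_a\log\frac{w_{i_a}}{w_{i_{a-1}}}+\frac12\Big\|\sum_{a=1}^lk_ad_a\Big\|^2\bigg).
\]
Exponentials of distinct real polynomials without constant term are linearly independent on the nonnegative integer points, because along a generic integer ray one of them dominates the others. Two weighted point sets with the same $R_l$ therefore have one of these polynomials in common. Its coefficients give the weights and the Gram matrix of the points, listed along a path. We have obtained the following.

\begin{proposition}\label{prop:lognormal}
Let $v_1,\dots,v_l\in\mR^n$ be distinct and let $w_i>0$. The numbers $\mE(\sum_iw_ie^{g^Tv_i})^k$, $k=1,2,\dots$, determine the measure $\sum_iw_i\delta_{v_i}$ up to an orthogonal map, among all finitely supported positive measures on $\mR^n$.
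\end{proposition}
\begin{proof}
This is the content of the three steps above.
\end{proof}

\subsection{Putting the pieces together}

When both measures live on unit spheres, $Z=L_\mu(s\beta h)L_\nu(\beta u)^s$ at $t=0$. Take $r=1$ and $\p_0=\q_0=1$. Then
\begin{equation}\label{eq:levelone}
\exp\big(\m_1\beta|s|\sqrt n\,\psi\big)=
\begin{cases}
\mE\big(c_\nu L_\mu(s\beta g)\big)^{\m_1},&(\p_1,\q_1)=(1,0),\\[2pt]
\mE\big(c_\mu L_\nu(\beta g)\big)^{s\m_1},&(\p_1,\q_1)=(0,1),
\end{cases}
\end{equation}
with positive constants $c_\nu,c_\mu$ that do not depend on $\m_1$.

\begin{theorem}\label{thm:finite}
Fix $\beta>0$, $s\neq0$, and a nonempty open interval $I\not\ni0$. Let $\calX,\calX'\subset\mS^{n-1}$ and $\calY,\calY'\subset\mS^{m-1}$ be finite. Suppose that $(\calX,\calY)$ and $(\calX',\calY')$ have the same decoupled end for $r=1$, $\p_0=\q_0=1$, $(\p_1,\q_1)\in\{(1,0),(0,1)\}$, and all $\m_1\in I$. Then $\calX$ is congruent to $\calX'$ and $\calY$ to $\calY'$. In particular, the two pairs have the same $\psi$ for all $t$, all levels, and all parameters.
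\end{theorem}
\begin{proof}
The right sides of (\ref{eq:levelone}) are entire functions of $\m_1$, so they agree for the two pairs at every $\m_1$. Take $\m_1=k$ in the first and $\m_1=k/s$ in the second, and apply Proposition \ref{prop:lognormal}.
\end{proof}

\section{Second level of lifting -- the ground state}
\label{sec:second}

In optimization problems one takes $s=\pm1$, $\m=\bc/\beta$, and $\beta\to\infty$. Let $\calX,\calY$ be finite sets of unit vectors, and let $\psi_\infty$ be the resulting limit of the decoupled end. Put $\sigma_\calX(h)=\max_{x\in\calX}h^Tx$, and let $W_\calX(\q,\bc)$ be the value of $\mE f_r$ when the recursion in (\ref{eq:psi}) starts from $f_0=\sigma_\calX(h)$ and uses the exponents $\bc$. Since $\beta^{-1}\log Z$ converges uniformly to $\sigma_\calX(sh)+s\sigma_\calY(u)$,
\[
\sqrt n\,\psi_\infty=W_\calX(\q,\bc)+sW_\calY(\p,s\bc).
\]

Partial lifting, meaning $r=1$ and $\p_1=\q_1=0$, sees $\calX$ only through the law of $\sigma_\calX(g)$. For points on a circle this law depends on the gaps between consecutive points, but not on the order of the gaps. A kite and a rectangle with the same gaps are therefore not distinguished.

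The second level removes this ambiguity, because its inner average recreates a positive temperature. For $c>1$ and a positive integer $k$, take
\[
\q=(1,c^{-2},0,0),\qquad\p=(1,1,1,0),\qquad\bc=(c,kc).
\]
Write $h^{(2)}=z/c$, with $z$ standard normal. Let $N_x$ be the cone of vectors $h$ for which $x$ attains the maximum in $\sigma_\calX(h)$. These cones partition $\mR^n$ up to a null set, and a shift of the Gaussian on each of them gives
\[
\mE_{h^{(1)}}e^{c\sigma_\calX(h)}=e^{(c^2-1)/2}\sum_{x\in\calX}e^{z^Tx}\;\mP_g\Big(\sqrt{1-c^{-2}}\,g+\frac zc+\Big(c-\frac1c\Big)x\in N_x\Big).
\]
Each $x$ lies in the interior of $N_x$, so each probability tends to one as $c\to\infty$. By dominated convergence,
\begin{equation}\label{eq:ground}
\sqrt n\,\psi_\infty=\frac c2+s\,\mE\sigma_\calY(g)+\frac1c\bigg(\frac1k\log\mE\Big(\sum_{x\in\calX}e^{z^Tx}\Big)^k-\frac12\bigg)+o\Big(\frac1c\Big).
\end{equation}

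\begin{proposition}\label{prop:ground}
Fix $s\in\{-1,1\}$. Among pairs of finite sets of unit vectors, the values of $\psi_\infty$ with $r=2$, $\p_0=\q_0=1$, and arbitrary nonzero real $\bc_1,\bc_2$ determine both sets up to congruence. The values with $r=1$ and $\p_1=\q_1=0$ do not.
\end{proposition}
\begin{proof}
The set $\calX$ is determined by (\ref{eq:ground}) and Proposition \ref{prop:lognormal}. For $\calY$, exchange $\p$ and $\q$ and take $\bc=(sc,skc)$. The kite and the rectangle prove the last claim.
\end{proof}

\section{$r$-th level of lifting -- arbitrary measures}
\label{sec:rth}

Now $\mu$ and $\mu'$ are arbitrary probability measures on $\mS^{n-1}$, and primes mark objects built from $\mu'$. Consider the polynomials
\[
\rho(h)=\|h\|^2,\qquad M_k(h)=\int(h^Tx)^kd\mu(x),\quad k\geq0.
\]
Let $\calA(\mu)$ be the smallest real algebra of polynomials that contains them and is closed under the Laplacian $\Delta$. A \emph{matching} of $\mu$ and $\mu'$ is an algebra isomorphism $\theta:\calA(\mu)\to\calA(\mu')$ such that
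\[
\theta\rho=\rho,\qquad\theta M_k=M_k'\ \ \mbox{for all }k,\qquad\theta\Delta=\Delta\theta.
\]
We first show that $\mu\sim_0\mu'$ holds exactly when a matching exists. We then study when a matching must come from an orthogonal map.

\subsection{Isolating a single tree}
\label{sec:trees}

Assume $\mu\sim_0\mu'$. Use the partners in (\ref{eq:probe}), with $1=\p_0>\p_1>\dots>\p_r=0$, $\q_0=1$, and $\q_r=0$. Then $f_r$ is deterministic.

\step{Changing the exponents}

At $w=0$ every $f_k$ vanishes. As a formal series in $w$, $f_k$ equals $\sum_{j\geq1}\m_k^{j-1}\operatorname{cum}_j(f_{k-1})/j!$, where the cumulants are taken over $\calU_k$. Each Taylor coefficient of $f_r$ is therefore a polynomial in $\m$. These polynomials agree for $\mu$ and $\mu'$ on the open set of standard exponents, hence for all exponents.

Choose $\m_k=2^{k-1}$. Then $e^{\m_rf_r}$ is the expectation of a product of copies of $Z$, indexed by the leaves of a complete binary tree of height $r-1$. Each node of height $k-1$ carries its own copy of $\calU_k$, and a leaf uses the copies on its path to the root. If two leaves have their lowest common ancestor at height $k$, then their vectors $u$ have covariance $\p_kI$, and their vectors $h$ have covariance $\q_kI$.

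\step{Separating the terms}

Put $a_i=\|y_i\|>0$. For a map $\sigma$ from $\{1,\dots,N\}$ to the leaves, let $H_{ij}$ be the height of the lowest common ancestor of $\sigma(i)$ and $\sigma(j)$. The coefficient of $w_1\cdots w_N$ in $e^{\m_rf_r}$ is
\begin{equation}\label{eq:marker}
\sum_\sigma c_\sigma\exp\Big(\frac12\sum_{i,j}\p_{H_{ij}}y_i^Ty_j\Big)\int\exp\Big(\frac12\sum_{i,j}\q_{H_{ij}}a_ia_j\,x_{\sigma(i)}^Tx_{\sigma(j)}\Big)\prod_{\text{leaves }\ell}d\mu(x_\ell).
\end{equation}
Here $c_\sigma=\prod_\ell(s)_{|\sigma^{-1}(\ell)|}$, which equals $s^N$ when $\sigma$ is injective.

Take $m=N$ and keep the norms $a_i$ fixed. The products $y_i^Ty_j$, $i<j$, still range over a set with nonempty interior. Since the $\p_k$ are distinct, the first exponentials in (\ref{eq:marker}) are linearly independent for different matrices $H$. If $H$ comes from an injective map, then all maps with this $H$ are injective and contribute the same integral. For every such $H$, it follows that
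\begin{equation}\label{eq:ultra}
\int\exp\Big(\sum_{i<j}\q_{H_{ij}}a_ia_j\,x_i^Tx_j\Big)d\mu^{\otimes N}
\end{equation}
is unchanged when $\mu$ is replaced by $\mu'$.

\step{Passing to an arbitrary tree}

Let $T$ be a rooted tree with leaves $1,\dots,N$, where $N\geq2$ and every internal node has two children. Write $i\prec v$ if the leaf $i$ descends from the internal node $v$. Attach a variable $\tau_v$ to each internal node, and set
\begin{equation}\label{eq:tree}
\Theta_T(\tau,a)=\int\exp\bigg(\frac12\sum_v\tau_v\Big\|\sum_{i\prec v}a_ix_i\Big\|^2\bigg)d\mu^{\otimes N}.
\end{equation}
Let $\bar\tau_v$ be the sum of the variables along the path from the root to $v$, both included. Suppose that the $\tau_v$ are positive and that the $N-1$ numbers $\bar\tau_v$ are distinct and smaller than one. Take $r=N$, and list these numbers as $\q_1>\dots>\q_{N-1}$. An ancestor has a larger index than its descendants. So $T$ embeds in the complete binary tree, with $v$ at the height $k$ for which $\q_k=\bar\tau_v$.

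For this embedding, (\ref{eq:tree}) and (\ref{eq:ultra}) differ only through the diagonal terms. Since $\|x_i\|=1$, these give a factor that does not depend on the measure. Thus $\Theta_T=\Theta_T'$ on an open set of $(\tau,a)$, and both functions are entire, so they have the same Taylor coefficients.

\subsection{From trees to a matching, and back}
\label{sec:algebra}

\step{Building the matching}

A \emph{tree monomial} $F$ is formed as follows. Put a polynomial $M_{k_i}$ at each leaf $i$ of $T$. At each internal node $v$, multiply the polynomials of the two children and apply $\Delta^{j_v}$. Let $F$ be the polynomial at the root. Since $\Delta e^{h^Tz}=\|z\|^2e^{h^Tz}$, the coefficient of $\prod_ia_i^{k_i}\prod_v\tau_v^{j_v}$ in (\ref{eq:tree}) is
\[
\frac{F(0)}{\prod_ik_i!\,\prod_v2^{j_v}j_v!}.
\]
Section \ref{sec:trees} therefore gives $F(0)=F'(0)$ for every tree monomial.

Let ${\mathcal B}$ be the linear span of the pairs $(\rho^jF,\rho^jF')$, $j\geq 0$. It is an algebra, and it contains $(1,1)$, $(\rho,\rho)$, and $(M_k,M_k')$, because $M_0=1$. The polynomials $F$ and $F'$ are homogeneous of the same degree $d$, and
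\[
\Delta(\rho^jF)=2j(2j+2d+n-2)\rho^{j-1}F+\rho^j\Delta F.
\]
So ${\mathcal B}$ is closed under $\Delta$, and its two projections are $\calA(\mu)$ and $\calA(\mu')$. Every pair $(f,f')\in{\mathcal B}$ satisfies $f(0)=f'(0)$, and hence
\[
\mE f(g)^2=(e^{\Delta/2}f^2)(0)=(e^{\Delta/2}f'^2)(0)=\mE f'(g)^2.
\]
In particular $f=0$ if and only if $f'=0$. Thus ${\mathcal B}$ is the graph of a matching.

\step{Recovering the decoupled end}

Conversely, let $\theta$ be a matching. It sends $\rho^jF$ to $\rho^jF'$, so it preserves degrees and values at $0$. Write
\[
h\approx h'\qquad\mbox{if}\qquad f(h)=(\theta f)(h')\ \mbox{ for all }f\in\calA(\mu).
\]
Then $0\approx0$. We claim that for $h\approx h'$ and $c\geq0$, there is a coupling of two standard normal vectors $g,g'$ such that
\begin{equation}\label{eq:coupling}
h+cg\approx h'+cg'\quad\mbox{almost surely}.
\end{equation}
By Pizzetti's formula, the mean of a polynomial $f$ over the sphere of radius $R$ about $h$ is $\sum_jc_{n,j}R^{2j}\Delta^jf(h)$, with constants that depend only on $n$ and $j$. Let $\omega$ be uniform on $\mS^{n-1}$, and let $f$ run through a countable basis of $\calA(\mu)$. The families $(f(h+R\omega))_f$ and $((\theta f)(h'+R\omega))_f$ then have the same mixed moments. Their entries are bounded, so they have the same law. Averaging over $R=c\|g\|$, and gluing along the common law, proves (\ref{eq:coupling}).

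Now take any partner and any parameters, with $t=0$. If $h\approx h'$, then $h^Tx$ under $\mu$ and $h'^Tx$ under $\mu'$ have the same moments, and so the same law. Hence $f_0(u,h)=f_0'(u,h')$ for every $u$. By (\ref{eq:coupling}), this property passes from $f_{k-1}$ to
\[
f_k(u,h)=\frac1{\m_k}\log\mE\exp\big(\m_kf_{k-1}(u+u^{(2,k)},h+h^{(k)})\big).
\]
A final use of (\ref{eq:coupling}), starting from $0\approx0$, gives $\mE f_r=\mE f_r'$. This level by level coupling is in the spirit of the adapted distributions of \cite{HK84}. We record the outcome.

\begin{theorem}\label{thm:class}
Let $\mu,\mu'$ be probability measures on $\mS^{n-1}$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\mu\sim_0\mu'$ for one choice of $s\neq0$ and $\beta>0$.
\item[(b)] There is a matching of $\mu$ and $\mu'$.
\item[(c)] The decoupled ends of $\mu$ and $\mu'$ agree for every compactly supported partner, every level, and all parameters $\p,\q,\m,\beta,s$, standard or not.
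\end{enumerate}
\end{theorem}
\begin{proof}
The two steps above show that (a) implies (b) and that (b) implies (c). Statement (a) is a special case of (c).
\end{proof}

\subsection{Turning a matching into an orthogonal map}
\label{sec:geometry}

Define the \emph{rank} of $\mu$ by
\[
\kappa(\mu)=\max_h\ \dim\operatorname{span}\{\nabla f(h):f\in\calA(\mu)\}\in\{1,\dots,n\}.
\]
Let $\theta$ be a matching. We prove that $\mu$ and $\mu'$ are congruent when $\kappa=\kappa(\mu)$ belongs to $\{1,n-1,n\}$, and also when $(n,\kappa)$ is $(4,2)$, $(5,2)$, or $(5,3)$. These cases cover all measures with $n\leq5$.

\subsubsection{A common local quotient}

The polynomial
\[
\Gamma(f,\tilde f)=\nabla f^T\nabla\tilde f=\tfrac12\big(\Delta(f\tilde f)-f\Delta\tilde f-\tilde f\Delta f\big)
\]
belongs to $\calA(\mu)$ whenever $f$ and $\tilde f$ do, and $\theta$ commutes with $\Gamma$. It follows, by looking at Gram determinants, that $\kappa(\mu')=\kappa$. Choose homogeneous $\pi_1=\rho,\pi_2,\dots,\pi_\kappa\in\calA(\mu)$ such that $J=\det(\Gamma(\pi_i,\pi_j))$ is not the zero polynomial. Put $\pi=(\pi_1,\dots,\pi_\kappa)$ and $\pi'=(\theta\pi_1,\dots,\theta\pi_\kappa)$. Call $(v,v')$ a \emph{regular pair} if $v\approx v'$ and $J(v)\neq0$. Regular pairs exist by (\ref{eq:coupling}), and they remain regular under positive scaling.

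Let $(v,v')$ be regular and let $b=\pi(v)=\pi'(v')$. The maps $\pi,\pi'$ are submersions, with connected fibers, from small connected neighborhoods of $v,v'$ onto a ball $B$ about $b$. Since $\kappa$ is maximal, each $f\in\calA(\mu)$ satisfies $f=\bar f\circ\pi$ and $\theta f=\bar f'\circ\pi'$ there, with $\bar f,\bar f'$ real analytic on $B$. The chain rule gives
\[
\Gamma(f,\pi_j)=\sum_i(\partial_i\bar f\circ\pi)\,\Gamma(\pi_i,\pi_j).
\]
Solving this system shows that $\partial_i$ acts as a derivation of $\calA(\mu)[1/J]$ that commutes with $\theta$. As $v\approx v'$, all derivatives of $\bar f$ and $\bar f'$ agree at $b$. Hence
\begin{equation}\label{eq:germs}
f=\bar f\circ\pi,\qquad\theta f=\bar f\circ\pi'
\end{equation}
with the same function $\bar f$. In particular, nearby points with equal images in $B$ again form a regular pair.

It now suffices to find, for one regular pair, an isometry $O$ between neighborhoods of $v$ and $v'$ such that
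\begin{equation}\label{eq:goal}
Ov=v',\qquad\pi'\circ O=\pi.
\end{equation}
Indeed, $O$ extends to a Euclidean motion, and (\ref{eq:germs}) gives $(\theta f)\circ O=f$ as polynomials. Taking $f=\rho$ shows that $O$ is orthogonal. Taking $f=M_k$ shows that $O$ maps $\mu$ to $\mu'$.

Give $B$ the metric $g_B$ whose inverse has the entries $g_B^{ij}=\overline{\Gamma(\pi_i,\pi_j)}$. Then $\pi$ and $\pi'$ are Riemannian submersions onto $(B,g_B)$. For every smooth $\phi$ on $B$,
\begin{equation}\label{eq:generator}
\Delta(\phi\circ\pi)=({\mathcal L}\phi)\circ\pi,\qquad\Delta(\phi\circ\pi')=({\mathcal L}\phi)\circ\pi',\qquad{\mathcal L}=\sum_{i,j}g_B^{ij}\partial_i\partial_j+\sum_i\overline{\Delta\pi_i}\,\partial_i.
\end{equation}
We use the following standard facts about a Riemannian submersion from a flat space \cite[Ch.~9]{Besse87}. Lines normal to a fiber project to geodesics. If $E,\tilde E$ are the horizontal lifts of vector fields $\xi,\tilde\xi$ on $B$, then the vertical part of $\nabla_E\tilde E$ is half that of $[E,\tilde E]$, and O'Neill's formula reads
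\begin{equation}\label{eq:oneill}
\langle R_B(\xi,\tilde\xi)\tilde\xi,\xi\rangle=\tfrac34\big\|[E,\tilde E]^{\rm vert}\big\|^2.
\end{equation}
Finally, $\Delta(\phi\circ\pi)=(\Delta_B\phi)\circ\pi-\langle{\mathcal H},\nabla(\phi\circ\pi)\rangle$, where ${\mathcal H}$ is the trace of the second fundamental form of the fibers. Comparing with (\ref{eq:generator}), we see that ${\mathcal H}$ and ${\mathcal H}'$ are the lifts of a single vector field on $B$.

\subsubsection{Handling the ranks $1$, $n-1$, and $n$}

If $\kappa=1$, then $\pi=\pi'=\rho$, and any orthogonal map with $Ov=v'$ satisfies (\ref{eq:goal}). If $\kappa=n$, take $O=(\pi')^{-1}\circ\pi$.

Let $\kappa=n-1$. Let $\chi$ be the $1$-form dual to a unit vertical field, and let $\eta$ be the $1$-form on $B$ dual to the projection of ${\mathcal H}$. Then
\[
d\chi=\chi\wedge\pi^*\eta+\Omega,
\]
where $\Omega$ vanishes on vertical vectors and $\Omega(E,\tilde E)=-\chi([E,\tilde E])$. The same holds for $\pi'$, with the same $\eta$. By (\ref{eq:oneill}), the curvature of $B$ determines $\Omega$ and $\Omega'$ at each point up to sign. If $B$ is flat, both vanish. Otherwise, move the regular pair and shrink $B$ so that the curvature tensor has no zeros. In either case, by continuity and after reversing $\chi'$ if needed, $\Omega$ and $\Omega'$ are the pullbacks of one form $\bar\Omega$ on $B$.

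Contracting $d(d\chi)=0$ with the vertical field gives $d\eta=0$, so $\eta=d\phi$ on $B$. Omitting pullbacks, we have $d(e^\phi\chi)=e^\phi\bar\Omega$. Thus $e^\phi\bar\Omega=d\gamma$ for a $1$-form $\gamma$ on $B$, and $e^\phi\chi=dz+\gamma$ for a local function $z$ with $z(v)=0$. In the coordinates $(\pi,z)$ the Euclidean metric is
\[
g_B+e^{-2\phi}(dz+\gamma)^2.
\]
It has the same expression in the corresponding coordinates $(\pi',z')$. Identifying the two coordinate systems gives (\ref{eq:goal}).

\subsubsection{Handling the remaining ranks for $n\leq5$}

Take a regular pair with $\|v\|=\|v'\|=1$. The set $\{w:w\approx v'\}$ is compact. By (\ref{eq:germs}) it coincides with $\pi^{-1}(b)$ near each of its points. Its component $\Sigma$ through $v$ is therefore a compact connected submanifold of $\mS^{n-1}$, of dimension $n-\kappa$. Define $\Sigma'$ in the same way. Every pair in $\Sigma\times\Sigma'$ is regular, and all these pairs give the same germs of $g_B$ and ${\mathcal L}$ at $b$.

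For $\xi\in T_bB$, let $\xi^\Sigma$ be its horizontal lift, which is a normal field along $\Sigma$. Let $S_\xi$ be the corresponding shape operator. For small $\xi$ and $w\in\Sigma$,
\begin{equation}\label{eq:exp}
\pi\big(w+\xi^\Sigma(w)\big)=\exp_b\xi,
\end{equation}
and likewise on $\Sigma'$. So (\ref{eq:goal}) will follow once we find an orthogonal map that takes an open piece of $\Sigma$ into $\Sigma'$, and each $\xi^\Sigma$ to $\xi^{\Sigma'}$. The position vector $\nabla\rho/2$ is the lift of a unit vector $\xi_0$ and is preserved automatically. We only need to consider $\xi\perp\xi_0$.

\step{Comparing principal curvatures}

By (\ref{eq:exp}), the distance to $\Sigma$ equals $\|\exp_b^{-1}\pi\|$ near $\Sigma$. For a unit vector $\xi$ and small $\tau>0$, the Laplacian of this distance at $w+\tau\xi^\Sigma(w)$ is
\[
\frac{d}{d\tau}\log\Big(\tau^{\kappa-1}\det\big(I-\tau S_\xi(w)\big)\Big).
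\]
By (\ref{eq:generator}), it also equals ${\mathcal L}\|\exp_b^{-1}(\cdot)\|$ evaluated at $\exp_b(\tau\xi)$. Hence the eigenvalues of $S_\xi$ are constant on $\Sigma$, and they are the same on $\Sigma'$.

\step{The cases $\kappa=2$, $n\in\{4,5\}$}

Here $\Sigma$ and $\Sigma'$ are hypersurfaces of $\mS^{n-1}$. For a unit vector $\xi\perp\xi_0$, they have the same constant principal curvatures $\cot\alpha_i$. We use Cartan's classification \cite{Cartan39}, \cite[Ch.~3]{CR15}: a compact connected hypersurface of $\mS^3$ or $\mS^4$ with constant principal curvatures is a round sphere, a product of two round spheres, or a tube about the Veronese surface, and its principal curvatures determine it up to congruence.

The parallel hypersurfaces at a small distance $\varepsilon$ have principal curvatures $\cot(\alpha_i-\varepsilon)$. Their sum is strictly increasing in $\varepsilon$, so we can choose $\varepsilon$ to make it nonzero. A congruence between the two parallel hypersurfaces must then preserve the chosen unit normals. It therefore takes $\Sigma$ to $\Sigma'$ and $\xi^\Sigma$ to $\xi^{\Sigma'}$.

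\step{The case $\kappa=3$, $n=5$}

Now $\Sigma$ is a compact surface in $\mS^4$. Complete $\xi_0$ to an orthonormal basis $\xi_0,\xi_1,\xi_2$. The lifts $E_1,E_2$ of $\xi_1,\xi_2$ frame the normal bundle of $\Sigma$ in $\mS^4$, so $\Sigma$ is orientable. Let $\omega(U)=\langle\nabla_UE_1,E_2\rangle$ be the normal connection form. After extending $\xi_1,\xi_2$ to fields on $B$, we have $\omega(U)=-\frac12\langle U,[E_1,E_2]\rangle$. By (\ref{eq:oneill}), $\|\omega\|$ is constant on $\Sigma$.

The numbers $\tr S_\xi$ and $\tr S_\xi^2$ are constant for each $\xi$. So the traceless parts of $S_{\xi_1}$ and $S_{\xi_2}$ have a constant Gram matrix. For symmetric $2\times2$ matrices, this means that the commutator has constant norm. By the Ricci equation, $d\omega$ is then a constant multiple of the area form, and by Stokes' theorem the constant is zero. Thus the shape operators commute, and at each point
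\[
\det(I-S_\xi)=(1-\langle\xi,\lambda_1\rangle)(1-\langle\xi,\lambda_2\rangle),\qquad\xi\perp\xi_0,
\]
for some $\lambda_1,\lambda_2\perp\xi_0$. By unique factorization, the pair $\{\lambda_1,\lambda_2\}$ is the same at all points of $\Sigma$ and $\Sigma'$. The Gauss equation gives both surfaces the constant curvature $1+\langle\lambda_1,\lambda_2\rangle$.

Suppose $\lambda_1=\lambda_2$. The curvature is positive, so $\Sigma$ is a topological sphere. Then $\omega$ has a zero, and hence vanishes identically. The same holds on $\Sigma'$. The shape operators are scalar, so any local isometry from $\Sigma$ to $\Sigma'$ preserves them.

Suppose $\lambda_1\neq\lambda_2$. The principal directions form line fields on $\Sigma$, so its Euler characteristic is zero. By the Gauss--Bonnet theorem, $\langle\lambda_1,\lambda_2\rangle=-1$. Let $e_1,e_2$ be a local orthonormal principal frame and put $N_i=\lambda_i^\Sigma$. The Codazzi equation gives
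\[
\nabla^\perp_{e_2}N_1=\langle\nabla_{e_1}e_1,e_2\rangle\,(N_1-N_2).
\]
The left side is orthogonal to $N_1$, while $\langle N_1-N_2,N_1\rangle=\|\lambda_1\|^2+1>0$. So $\langle\nabla_{e_1}e_1,e_2\rangle=0$, and both sides vanish. The left side has norm $|\omega(e_2)|\,\|\lambda_1\|$ and $\lambda_1\neq0$, so $\omega(e_2)=0$. Exchanging the two indices, we find that $\omega=0$ and that $e_1,e_2$ are parallel on $\Sigma$. The same holds on $\Sigma'$. A local isometry that takes $e_i$ to $e_i'$ then preserves all shape operators.

In both situations we have a local isometry which, together with the map $\xi^\Sigma\mapsto\xi^{\Sigma'}$, preserves the second fundamental form and the normal connection. By the uniqueness part of the fundamental theorem of submanifolds \cite[Ch.~1]{DT19}, both maps are induced by an isometry of $\mS^4$. This proves (\ref{eq:goal}).

\subsection{A matching that comes from no orthogonal map}
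\label{sec:six}

Identify $\mR^6$ with the $2\times3$ matrices under the Frobenius norm, and let
\[
\calX_+=\{ab^T:a\in\mS^1,\ b\in\mS^2\},\qquad\calX_-=\{U/\sqrt2:\ UU^T=I_2\}.
\]
Both sets are orbits of $O(2)\times O(3)$ in $\mS^5$. Let $\mu_\pm$ be their invariant probability measures, and let $M_k^\pm$ be the moment polynomials.

\step{The decoupled ends}

The invariant polynomials are freely generated by $\rho=\tr(hh^T)$ and $P=\det(hh^T)$. We replace $P$ by Cartan's quartic $Q=\rho^2-8P$, so that $\calX_\pm=\{\rho=1,\ Q=\pm1\}$. In terms of the two rows, $P=\|h_1\|^2\|h_2\|^2-(h_1^Th_2)^2$. This gives $\Delta P=4\rho$ and $\|\nabla P\|^2=4\rho P$, and hence $\Delta Q=0$ and $\|\nabla Q\|^2=16\rho^3$. On invariant polynomials we therefore have
\[
\Delta=4\rho\,\partial_\rho^2+16Q\,\partial_\rho\partial_Q+16\rho^3\partial_Q^2+12\,\partial_\rho.
\]
So the automorphism $\theta:(\rho,Q)\mapsto(\rho,-Q)$ commutes with $\Delta$. In particular it preserves Gaussian expectations.

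For an invariant polynomial $f$ and $c\in\mR$, a shift of the Gaussian gives
\begin{equation}\label{eq:shift}
\mE\big[f(g)L_{\mu_\pm}(cg)\big]=e^{c^2/2}\,(e^{\Delta/2}f)\Big|_{\rho=c^2,\ Q=\pm c^4}.
\end{equation}
Comparing powers of $c$ yields $\mE[(\theta f)M_k^-]=\mE[fM_k^+]=\mE[(\theta f)(\theta M_k^+)]$. The invariant polynomial $M_k^--\theta M_k^+$ is thus orthogonal to all invariant polynomials, and so it is zero. Hence $\theta$ restricts to a matching of $\mu_+$ and $\mu_-$.

\step{The coupled ends}

Let $G:\mR^{2\times3}\to\mR^3$ be any linear map. The determinant of $b\mapsto G(ab^T)$ is an odd continuous function of $a$, so it vanishes somewhere on $\mS^1$. The kernel of $G$ therefore always meets $\calX_+$. On the other hand, if $G$ returns the first row of a matrix, then $\|Gx\|=1/\sqrt2$ on all of $\calX_-$. The kernels of all nearby maps also miss $\calX_-$. For a Gaussian $G$ we conclude that
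\begin{equation}\label{eq:gap}
\mE\min_{x\in\calX_+}\max_{y\in\mS^2}y^TGx=0<\mE\min_{x\in\calX_-}\max_{y\in\mS^2}y^TGx.
\end{equation}
Up to the factor $-1/\sqrt6$, these two numbers are the limits as $\beta\to\infty$ of the coupled ends with $s=-1$, $\p=\q=(1,1,0)$, and the uniform partner on $\mS^2$.

\begin{proposition}\label{prop:six}
The measures $\mu_+$ and $\mu_-$ have the same decoupled end for every compactly supported partner, every level, and all parameters. They are not congruent, and their minmax values differ as in (\ref{eq:gap}).
\end{proposition}
\begin{proof}
The first claim follows from the matching and Theorem \ref{thm:class}. Congruent sets would give equality in (\ref{eq:gap}).
\end{proof}

\subsection{Putting everything together}

\begin{theorem}\label{thm:main}
Fix $s\neq0$ and $\beta>0$, and consider probability measures on $\mS^{n-1}$.
\begin{enumerate}
\item[(i)] Suppose that $n\leq5$, or that $\kappa(\mu)\in\{1,n-1,n\}$. Then, for every $\mu'$,
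\[
\mu\sim_0\mu'\quad\Longleftrightarrow\quad\mu\sim_1\mu'\quad\Longleftrightarrow\quad\mu\mbox{ and }\mu'\mbox{ are congruent}.
\]
\item[(ii)] For every $n$, one has $\kappa(\mu)=n$ on a weakly open and dense set of measures. This set contains every measure whose support is finite and spans $\mR^n$.
\item[(iii)] For every $n\geq6$ there are $\mu,\mu'$ with $\mu\sim_0\mu'$ and $\mu\not\sim_1\mu'$. There are also two sequences of finite subsets of $\mS^{n-1}$ whose decoupled ends have a common limit, for each partner and each choice of parameters, while for some finite partner and some standard parameters their coupled ends have different limits.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) If $\mu\sim_0\mu'$, Theorem \ref{thm:class} gives a matching, and Section \ref{sec:geometry} shows that the measures are congruent. The other implications follow from Proposition \ref{prop:coupled} and orthogonal invariance.

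(ii) Consider the measures for which the vectors $\nabla M_k(h)$, $k\geq1$, span $\mR^n$ for some $h$. They have rank $n$, and they form a weakly open set. Suppose that $\mu$ has finite spanning support, and choose $h$ so that the numbers $h^Tx$ are distinct on the support. Then
\[
\nabla M_k(h)=k\sum_x\mu(\{x\})(h^Tx)^{k-1}x.
\]
The Vandermonde matrix is invertible, so these vectors span $\mR^n$. Measures with finite spanning support are dense.

(iii) Embed $\mu_\pm$ in $\mR^6\subset\mR^n$. The decoupled ends involve only six coordinates of $h$, so they still agree. A congruence would preserve the common span $\mR^6$, so there is still none. Proposition \ref{prop:coupled} gives $\mu_+\not\sim_1\mu_-$. For the last claim, approximate $\mu_\pm$ weakly by uniform measures on finite sets, and use the continuity of $\psi$.
\end{proof}

The last claim shows that the reconstruction in Theorem \ref{thm:finite}, although exact, cannot be stable uniformly in the number of points when $n\geq6$.

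\section{Several concrete index sets}
\label{sec:examples}

The Hopfield, Little, and perceptron models of \cite{Sto23a} are built from three sets: the binary cube, the sphere, and the positive orthant of the sphere. With its uniform measure, and in the role of $\mu$, each of them is determined by its decoupled ends in every dimension.

\subsection{Hopfield and Little models}

The cube $\{\pm n^{-1/2}\}^n$ is finite and spans $\mR^n$, so its rank is $n$. All moment polynomials of the sphere are radial, so its rank is $1$. Theorem \ref{thm:main}(i) applies to both. In the Little model both index sets are cubes, and Theorem \ref{thm:finite} says that the first level already distinguishes this pair from every noncongruent pair of finite sets of unit vectors.

\subsection{Perceptrons}

For the positive orthant of the sphere, $M_k(h)$ is a positive multiple of $\mE(\sum_ih_i|g_i|)^k$. So $\calA(\mu)$ contains the cumulants of this sum. They equal $c_k\sum_ih_i^k$, where $c_k$ is the $k$-th cumulant of $|g_1|$. Since $|g_1|$ is not Gaussian, infinitely many $c_k$ are nonzero, by Marcinkiewicz's theorem. Any $n$ power sums of distinct positive degrees have independent gradients at a point with distinct positive coordinates. The rank is therefore $n$, and Theorem \ref{thm:main}(i) applies again.

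\subsection{Matrix orbits}

The coincidence in Section \ref{sec:six} is not isolated. For $k\geq2$, the compact Lie algebras $\mathfrak{so}(2k+1)$ and $\mathfrak{sp}(k)$ both have dimension $k(2k+1)$. Their Cartan subalgebras can be identified isometrically with $\mR^k$, with the signed permutations as the common Weyl group. By the theorems of Chevalley and Harish-Chandra \cite{Helgason84}, restriction identifies both algebras of invariant polynomials with the Weyl group invariants on $\mR^k$, and turns both Laplacians into
\[
f\mapsto\varpi^{-1}\Delta(\varpi f),\qquad\varpi(z)=\prod_iz_i\prod_{i<j}(z_i^2-z_j^2).
\]
The argument following (\ref{eq:shift}) then gives a matching of the two adjoint orbits through any unit vector of $\mR^k$. For the vector $(1,0,\dots,0)$, these orbits are the complex quadric of dimension $2k-1$ and $\mathbb{CP}^{2k-1}$. They have identical decoupled ends, and they are not even homeomorphic, since their integral cohomology rings differ.

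\section{Conclusion}

We have determined how much the decoupled end of the fl interpolation retains about a spherical index set. For a pair of finite sets of unit vectors it retains everything, already on the first level. For a general measure tested against all finite partners, it retains exactly the algebra generated by the moment polynomials and the squared norm under products and the Laplacian. This determines the measure, and so the coupled end, in all dimensions up to five and generically in every dimension. From dimension six on it can fail to do so.

Two limits of these results should be kept in mind. The proof that $\mu\sim_0\mu'$ yields a matching uses partners whose elements have different norms, and we do not know whether partners on the unit sphere suffice for measures of infinite support. Also, the gap (\ref{eq:gap}) occurs in a fixed dimension, and we do not claim that sets with identical decoupled ends can have different free energies at leading order as $n\to\infty$.

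\end{document}
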